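# Self-Normalized Inequalities for Time Series by Betting With Transaction Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-normalized martingale theory starts from an exponential supermartingale with an observable variance process. We construct one for bounded time series whose centred partial sums stay in a band of known width $B$ around a martingale. Its variance process is proportional to the cumulative shortage of a finite reservoir fed by the data. It gives a closed-form empirical Bernstein inequality that holds at all times simultaneously and uses no blocks. We deduce confidence sequences with nonasymptotic coverage under known bounds on summable $\tilde\phi$-coefficients, or on a moment of order $q>2$ and on $\tau$-coefficients of sufficiently fast polynomial decay. For stationary ergodic data with positive long-run variance, their width attains the constant of the law of the iterated logarithm.

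For data in $[0,1]$, we then solve the optimality problem under the band condition. Testing a mean amounts to betting with a fee $B$ on every increase of the stake. Against any alternative and at any given horizon, some such bet is log-optimal up to an additive constant. Against i.i.d. alternatives, two-parameter reservoir bets achieve the best possible growth rate. For variance $\sigma^2>0$ and a mean gap $\delta\downarrow0$, this rate is $\delta^2/(2\sigma^2\cosh^2\zeta)+O(\delta^3)$, where $\sinh\zeta\cosh\zeta-\zeta=\delta B/(2\sigma^2)$. Consequently, if $B>0$ and $r=n^{-1}\log(1/\alpha)$ is fixed and small, the best limiting radius at i.i.d. data has a second term of order $r^{5/6}$, whose constant we find. Bernstein's order $r$ is unattainable. As an application, we bound the risks of a class of forecasting rules simultaneously.

## 1 Introduction

A confidence bound for a mean should be computable from the data, and its width should follow the true variability of the sample mean. For bounded martingale differences, one device meets both demands: a nonnegative supermartingale built from the observations. It yields empirical Bernstein (EB) inequalities, keeps them valid under optional stopping, and can be averaged over a class of learning rules. It is also known which supermartingale is best.

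For an autocorrelated series, the relevant scale is the long-run variance $\sigma^2=\sum_{k\in\mathbb Z}\operatorname{Cov}(X_0,X_k)$. Yuan (2025) proved EB inequalities at this scale for $\tilde\phi$- and $\tau$-mixing processes by cutting a sample of fixed size into blocks. That paper leaves open a normalization for random conditional variances, a data-driven choice of blocks, and bounds for classes of forecasting rules.

We replace the blocks by a supermartingale, and we determine the best one. The guiding observation is that serial dependence acts on a gambler like a proportional transaction cost. Sections 1.1 and 1.2 describe the background, and Section 1.3 lists the results.

### 1.1 Self-Normalized Inequalities and Betting

Let $(X_t)_{t\ge1}$ be adapted to a filtration $(\mathcal A_t)_{t\ge0}$. For $\mu\in\mathbb R$, write
$$\xi_t=X_t-\mu,\qquad S_t=\sum_{i\le t}\xi_i,\qquad \bar X_t=\frac1t\sum_{i\le t}X_i .$$
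We call a nonnegative adapted process $(K_t)$ an *e-process* if it is dominated by a supermartingale with initial value at most one. Ville's inequality then gives $\mathbb P(\sup_tK_t\ge1/\alpha)\le\alpha$.

The general theory of de la Peña, Klass and Lai (2004) and of Howard et al. (2021) takes as its input an e-process such as
$$\exp\Big\{\theta S_t-\frac{\theta^2V_t}{2(1-\kappa\theta)}\Big\},\qquad 0<\theta<1/\kappa. \tag{1}$$
For bounded martingale differences, $V_t$ can be a sum of observed squares. For data in $[0,1]$ with conditional mean $\mu$, a better choice is the capital
$$\prod_{i\le t}\big(1+\lambda(X_i-\mu)\big) \tag{2}$$
of a gambler (Waudby-Smith and Ramdas, 2024). Against an i.i.d. alternative, the best $\lambda$ gives the largest growth rate that any valid test can have. This rests on the duality of Honda and Takemura (2010); see also Clerico (2024). Autocorrelation destroys the supermartingale property of both constructions.

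### 1.2 Empirical Bernstein Inequalities Under Dependence

Mirzaei et al. (2025) treat $\beta$-mixing data by blocking. Yuan (2025) goes beyond strong mixing and obtains radii that are *sharp*: in the one-sided case, $\sqrt n$ times the radius tends to $\sigma\sqrt{2\log(1/\alpha)}$. Banerjee and Alquier (2026) use observed regeneration times. Alquier and Doukhan (2026) estimate a contraction coefficient and obtain Hoeffding-type bounds that hold beyond an unknown sample size. These bounds concern one sample size at a time.

The confidence sequences of Ge and Liu (2026) and Kutta and Shao (2026) adapt to the long-run variance, but their coverage is asymptotic. Sethi et al. (2026) construct asymptotically optimal sequential tests for finite-state Markov chains. We know of no earlier version of (1) for general weakly dependent data in which $V_t$ is observable and tracks the long-run variance, and of no counterpart of (2).

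### 1.3 Our Contributions

- **C1 (A supermartingale without blocks).** For bounded data under the band condition of Definition 1, Theorem 1 extends both (1) and (2). Theorem 2 deduces a closed-form, time-uniform EB inequality. Conditional variances may be random, and stationarity is not needed.

- **C2 (Sharp confidence sequences under mixing).** Under known bounds on univariate $\tilde\phi$- or $\tau$-coefficients, specified in (H1) and (H2), Theorem 3 gives coverage $1-\alpha$ over all $t\ge1$. For stationary ergodic data with $\sigma^2>0$, the radius is almost surely equivalent to $\sqrt{2\sigma^2\log\log t/t}$.

- **C3 (Optimality and the price of dependence).** For data in $[0,1]$ under the band condition, Theorem 4 identifies log-optimal tests against arbitrary alternatives, up to an additive constant. Against i.i.d. alternatives, the explicit bets of Theorem 1 suffice for the optimal growth rate. Theorem 5 and Corollary 2 evaluate this rate and the optimal confidence radius.

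- **C4 (Classes of forecasting rules).** For bounded losses under a common band condition, Theorem 6 gives a risk bound that is uniform over rules and over time.

## 2 Self-Normalized Inequalities Without Blocks

### 2.1 Bounded Processes Under a Band Condition

**Definition 1.** Let $B\ge0$. The process $(X_t)$ satisfies $\mathrm C(\mu,B)$ if there is an adapted process $(G_t)_{t\ge0}$ with values in $[0,B]$ such that
$$\mathbb E[\xi_t+G_t-G_{t-1}\mid\mathcal A_{t-1}]\le0,\qquad t\ge1. \tag{3}$$

With equality, (3) is the martingale decomposition of Gordin (1969) with a bounded coboundary. For a function of a Markov chain, $B$ can be taken to be the oscillation of a solution of the Poisson equation. The autoregression $X_t=(X_{t-1}+\varepsilon_t)/2$ with fair Bernoulli innovations is not strongly mixing, but it satisfies $\mathrm C(1/2,1)$ with $G_t=X_t$.

Our variance process comes from a *reservoir* with capacity $c\ge0$, inflow $X_t$ and release rate $\nu$. Its overflow $u_t$, shortage $d_t$ and content $R_t\in[0,c]$ are defined by $R_0=0$ and
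$$u_t=(R_{t-1}+X_t-\nu-c)^+,\qquad d_t=(R_{t-1}+X_t-\nu)^-,\qquad R_t=R_{t-1}+X_t-\nu-u_t+d_t .$$
Put $U_t(\nu)=\sum_{i\le t}u_i$ and $D_t(\nu)=\sum_{i\le t}d_i$. Unless stated otherwise, $\nu=\mu$.

For data in $[0,b]$, a *strategy* consists of stakes $H_t\ge0$, $t\ge0$, each a bounded Borel function of $X_1,\dots,X_t$. With $H_{-1}=0$, its *capital*
$$K_t=1+\sum_{i=1}^tH_{i-1}(X_i-\mu)-B\sum_{i=0}^t(H_i-H_{i-1})^+ \tag{4}$$
is required to be nonnegative for all data. Thus raising the stake costs $B$ per unit.

**Theorem 1.** *Let $X_t\in[0,b]$ satisfy $\mathrm C(\mu,B)$ with $\mu\in[0,b]$. Let $c\ge0$ and $\kappa=c+B+b$.*

*(i) The capital of every strategy is an e-process.*

*(ii) For every $y>\mu$, the following process is the capital of a strategy:*
$$K_t^{y,c}=\frac{y+R_t}{y+B}\prod_{i\le t}\Big(1+\frac{u_i}{y+c+B}\Big)\Big(1-\frac{d_i}{y}\Big). \tag{5}$$

*(iii) Let $V_t=2\kappa(D_t(\mu)+B)$. For $0<\theta<1/\kappa$ and $y=\mu+1/\theta-\kappa$,*
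$$\exp\Big\{\theta(S_t-B)-\frac{\theta^2V_t}{2(1-\kappa\theta)}\Big\}\le K_t^{y,c}. \tag{6}$$

For $B=c=0$, (5) is (2) with $\lambda=1/y$. For $c>0$, the stake changes only when the reservoir overflows or runs dry, so the data decide how long each stake is held. The shortage measures variance because a Brownian motion with variance $\sigma^2$, reflected in $[0,c]$, is pushed at the lower wall at rate $\sigma^2/(2c)$.

The shortage is nondecreasing in $\nu$. This lets us replace $\mu$ by the sample mean without a correction term.

**Theorem 2.** *Let $X_t$ and $\mu$ lie in an interval of length $b$, and let $\mathrm C(\mu,B)$ hold with $B>0$. Fix $c\ge0$, $v>0$ and $\alpha\in(0,1)$. Put $\kappa=c+B+b$ and*
$$\hat V_t=2\kappa\big(D_t(\bar X_t)+B\big),\qquad \Lambda_t=\log\frac1\alpha+\log\log\frac e\alpha+4\log\Big(3+\Big|\log\frac{\hat V_t}{v}\Big|\Big).$$
*Then*
$$\mathbb P\big(\forall t\ge1:\ \bar X_t-\mu\le L_t\big)\ge1-\alpha,\qquad L_t=\frac{\sqrt{2\hat V_t\Lambda_t}+\kappa\Lambda_t+B}{t}. \tag{7}$$

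The number $v$ is a guess of $\hat V_t$, and a wrong guess costs only an iterated logarithm. Proposition 1 of Yuan (2025) shows that some such cost is unavoidable when conditional variances are random.

### 2.2 $\tilde\phi$- and $\tau$-Mixing

We use either of the following conditions, with known constants.

- **(H1)** $X_t\in[0,1]$ and, for some $B>0$,
$$\sum_{r\ge1}\sup_{t\ge0}\big\|\mathbb E[\xi_{t+r}\mid\mathcal A_t]\big\|_\infty\le B/2 .$$
- **(H2)** For some $A>0$, $2<q<\infty$ and $a>(q-1)/(q-2)$,
$$\sup_t\|\xi_t\|_q\le A,\qquad \sup_{t\ge0}\big\|\mathbb E[\xi_{t+r}\mid\mathcal A_t]\big\|_1\le Ar^{-a}\quad(r\ge1).$$

Suppose that $X_t=h(Z_t)$ has constant mean $\mu$. The conditional expectation in (H1) has norm at most $\|h\|_{TV}\tilde\phi_1(r)$, and the one in (H2) has norm at most $\|h\|_{\mathrm{Lip}}\tau_1(r)$. Here $\tilde\phi_1$ and $\tau_1$ are the univariate coefficients of Dedecker and Prieur (2005), in the notation of Yuan (2025). Martingale differences that are bounded in $L^q$, such as GARCH sequences with that moment, satisfy (H2) for every $a$.

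We let the capacity grow with time. Put $\rho=0$ under (H1). Under (H2), put $\rho=(q-1+a)/(q-1+aq)$, which is less than $1/2$. Fix $\gamma\in(\rho,1/2)$ and, for $k\ge1$, let
$$\alpha_k=\frac\alpha2\Big(\frac1{\log_2(k+1)}-\frac1{\log_2(k+2)}\Big),\qquad c_k=2^{\gamma k}.$$
Under (H1), let $B_k=B$ and $b_k=1$. Under (H2), let $B_k=10A(2^k/\alpha_k)^\rho$ and $b_k=3B_k$. Write $\kappa_k=c_k+B_k+b_k$. In this subsection, for $2^{k-1}\le t<2^k$, we compute $\hat V_t$ and $L_t$ as in Theorem 2 with $(c_k,B_k,b_k,2^k,\alpha_k)$ in place of $(c,B,b,v,\alpha)$.

**Theorem 3.** *Assume (H1) or (H2).*

*(i) $\mathbb P(\forall t\ge1:\ \bar X_t-\mu\le L_t)\ge1-\alpha$.*

*(ii) Suppose also that $X_t=h(Z_t,Z_{t-1},\dots)$ and $\mathcal A_t=\sigma(Z_s:s\le t)$ for a stationary ergodic sequence $(Z_t)_{t\in\mathbb Z}$. Then the series defining $\sigma^2$ converges, and $\hat V_t/t\to\sigma^2$ almost surely. If $\sigma^2>0$, then*
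$$\frac{L_t}{\sqrt{2\sigma^2\log\log t/t}}\longrightarrow1\qquad\text{almost surely.}$$

By the law of the iterated logarithm, the constant cannot be lowered even for i.i.d. data. Two-sided bounds follow by applying the theorem also to $1-X_t$. At a fixed sample size, a short pilot sample removes the iterated logarithm.

**Corollary 1.** *Assume (H1) or (H2). Let $n\ge2$, $p=\lfloor\sqrt n\rfloor$, $t=n-p$ and $2^{k-1}\le t<2^k$. Let $\bar X'$ and $\hat V'$ be $\bar X_t$ and $\hat V_t$ computed from $X_{p+1},\dots,X_n$. Put*
$$x=\log\frac1{\alpha-\alpha_k},\qquad \lambda=\sqrt{\frac{2xp}{t\hat V_p}},\qquad L'_n=\frac1t\Big(\frac{\lambda\hat V'}2+\frac x\lambda+\kappa_kx+B_k\Big).$$
*Then $\mathbb P(\bar X'-\mu\le L_n')\ge1-\alpha$. In the setting of Theorem 3(ii) with $\sigma^2>0$, $\sqrt n\,L'_n\to\sigma\sqrt{2\log(1/\alpha)}$ in probability.*

### 2.3 Optimality

In this subsection, $b=1$ and $0<\mu<1$. Let $\mathcal N(\mu,B)$ be the set of laws of $[0,1]$-valued processes that satisfy $\mathrm C(\mu,B)$ for some filtration. Let $\mathcal N_0(\mu,B)$ be the subset of stationary ergodic laws with mean $\mu$ for which (3) can be achieved with equality.

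An *e-variable* for a class is a Borel function $E_t\ge0$ of $X_1,\dots,X_t$ with expectation at most one under every law in the class. Every level-$\alpha$ test gives one, namely $\alpha^{-1}\mathbf 1\{\text{reject}\}$. The next theorem therefore compares betting with all valid procedures.

**Theorem 4.** *Let $P$ be a law on $[0,1]^{\mathbb N}$.*

*(i) For every $\eta\in(0,1)$, there is a strategy with positive capital $(K_t)$ such that, for all $t$ and all e-variables $E_t$ for $\mathcal N(\mu,B)$,*
$$\mathbb E_P[E_t/K_t]\le(1+B/\mu)(1-\eta)^{-t}.$$

*(ii) Let $P$ be i.i.d. with mean $\mu_P>\mu$. Then $t^{-1}\log K_t^{y,c}$ converges $P$-almost surely to a constant $J(y,c)$, which is continuous in $(y,c)$. Put*
$$I_B(\mu)=\sup_{y>\mu,\ c\ge0}J(y,c).$$
*Every sequence of e-variables for the smaller class $\mathcal N_0(\mu,B)$ satisfies*
$$\limsup_{t\to\infty}t^{-1}\log E_t\le I_B(\mu)\qquad P\text{-almost surely.}$$

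In (i), $\eta$ is arbitrary. By Jensen's inequality, at any given horizon the restriction to strategies costs at most $\log(1+B/\mu)$ in the optimal expected logarithm. In (ii), a mixture of the $K^{y,c}$ with positive weights on all rational pairs attains $I_B(\mu)$ for every such $P$ at once.

**Theorem 5.** *Let $P$ be i.i.d. on $[0,1]$ with mean $\mu_P$ and variance $\sigma^2>0$. As $\delta=\mu_P-\mu\downarrow0$, uniformly in $B\ge0$,*
$$I_B(\mu)=\frac{\delta^2}{2\sigma^2\cosh^2\zeta}+O(\delta^3),\qquad\text{where }\zeta\ge0\text{ solves }\ \sinh\zeta\cosh\zeta-\zeta=\frac{\delta B}{2\sigma^2}. \tag{8}$$
*In particular, for fixed $B$,*
$$I_B(\mu)=\frac{\delta^2}{2\sigma^2}\Big(1-\Big(\frac{3\delta B}{4\sigma^2}\Big)^{2/3}+O(\delta)\Big). \tag{9}$$

The factor $\cosh^{-2}\zeta$ is the efficiency that remains when the data are independent but the analyst knows only $\mathrm C(\mu,B)$.

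To state the consequence for confidence bounds, fix $B$. Call a statistic $\underline\mu_n$ *valid at level $\alpha$* if $Q(\underline\mu_n>\mu)\le\alpha$ for all $\mu\in(0,1)$ and $Q\in\mathcal N_0(\mu,B)$. Give positive weights $w(\nu,y,c)$, with sum one, to the rational triples with $0<\nu<1$, $y>\nu$ and $c\ge0$. Write $K^{y,c}_t(\nu)$ for (5) at release rate $\nu$, and define
$$\underline\mu_t^*=\sup\big\{\nu:\ w(\nu,y,c)K_t^{y,c}(\nu)\ge1/\alpha\text{ for some }y,c\big\},\qquad \sup\emptyset=0 .$$

**Corollary 2.** *Under $\mathrm C(\mu,B)$, $\mathbb P(\forall t:\underline\mu_t^*\le\mu)\ge1-\alpha$. Let $P$ be as in Theorem 5 and put*
$$\delta_*(r)=\sigma\sqrt{2r}+\frac12\Big(\frac{3B}4\Big)^{2/3}\sigma^{1/3}(2r)^{5/6}.$$
*There are $C,r_0>0$, depending on $P$ and $B$, such that the following holds $P$-almost surely for $0<r<r_0$ and levels $\alpha=e^{-nr}$.*

*(i) Every sequence of valid bounds satisfies $\liminf_n(\bar X_n-\underline\mu_n)\ge\delta_*(r)-Cr$.*

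*(ii) $\limsup_n(\bar X_n-\underline\mu^*_n)\le\delta_*(r)+Cr$.*

Let $B>0$, and let $\hat\sigma_n^2$ be a consistent variance estimator that does not depend on $\alpha$. By (i), there is no constant $C'$ for which the radius
$$\sqrt{2\hat\sigma_n^2\log(1/\alpha)/n}+C'\log(1/\alpha)/n$$
is valid for all $n$ and $\alpha$. Theorem 2 is compatible with this, because its variance estimate is inflated when the capacity is fixed.

### 2.4 Comparison With Other Results

**Block inequalities.** For sharpness, Theorem 4 of Yuan (2025) assumes $\sum_rr\tilde\phi_2(r)<\infty$, where $\tilde\phi_2$ is a bivariate coefficient. Here $\sum_r\tilde\phi_1(r)<\infty$ suffices. For unbounded data, Theorem 5 there assumes $q>4$, a condition on $\tau_2$ and, in our notation, $a>4(q-1)/(q-4)$. Here $q>2$ and $a>(q-1)/(q-2)$ suffice.

Two points favour the block results. Their sharpness does not need stationarity. Under $\tau$-mixing, their radii contain no dependence coefficient, which appears in the coverage probability instead.

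**Transaction costs.** Several ideas come from portfolio theory. A martingale inside a bid–ask band is a consistent price (Jouini and Kallal, 1995), and our least favourable process is a shadow price in the sense of Cvitanić and Karatzas (1996). No-trade intervals are growth-optimal for Brownian markets (Taksar, Klass and Assaf, 1988). Iyengar (2005) treats i.i.d. markets and universal versions of interval policies. The exponent $2/3$ is the usual small-cost exponent; see Gerhold, Muhle-Karbe and Schachermayer (2013). What is new here is the identification of serial dependence with such a cost, and the inequalities and lower bounds that follow. Our proofs use none of these results.

**Reservoirs and likelihood ratios.** Total overflow plus total shortage is, up to boundary terms, the truncated variation of the partial sums. For diffusions, Łochowski and Miłoś (2013) relate it to quadratic variation. Proving log-optimality by exhibiting a likelihood ratio is the numeraire principle of Larsson, Ramdas and Ruf (2025).

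## 3 Application: Risks of a Class of Forecasting Rules

Let $\mathcal F$ be a measurable space of rules. Rule $f$ incurs a loss $\ell_t(f)\in[0,1]$, adapted and jointly measurable. It has risk $\mathcal R(f)=\mathbb E\ell_t(f)$ for all $t$ and empirical risk $\hat{\mathcal R}_t(f)=t^{-1}\sum_{i\le t}\ell_i(f)$. We assume that, for one $B>0$ and every $f$, the process $1-\ell_t(f)$ satisfies $\mathrm C(1-\mathcal R(f),B)$.

For example, let $Z_t=g(Z_{t-1})+\varepsilon_t$ be stationary, with i.i.d. innovations and values in an interval of length $\Delta$. Suppose that $g$ has Lipschitz constant $s<1$, and that each loss is an $L$-Lipschitz function of $(Z_{t-p},\dots,Z_t)$ for $\|\cdot\|_1$. Two copies driven by the same innovations are within $\Delta s^j$ after $j$ steps. Hence (H1), and with it our assumption, holds for $B=2p+2(p+1)L\Delta s/(1-s)$.

Fix $c\ge0$ and $\kappa=c+B+1$. Let $\hat V_t(f)$ be the variance process of Theorem 2 for $1-\ell_t(f)$.

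**Theorem 6.** *Under the assumption above, fix a prior $\pi$ on $\mathcal F$, $\lambda>0$ and $\alpha\in(0,1)$. With probability at least $1-\alpha$, for all $t\ge1$ and all probability measures $\varrho$ on $\mathcal F$,*
$$\int\mathcal R\,d\varrho\le\int\hat{\mathcal R}_t\,d\varrho+\frac1t\Big[\frac\lambda2\int\hat V_t\,d\varrho+\Big(\frac1\lambda+\kappa\Big)\Big(\mathrm{KL}(\varrho\|\pi)+\log\frac{1+\alpha}\alpha\Big)+B\Big].$$

Both the rule and the sample size may be chosen after seeing the data. Minimizing the right-hand side is a time-series version of sample-variance penalization (Maurer and Pontil, 2009). The passage from e-processes to such bounds follows Chugg, Wang and Ramdas (2023).

## 4 Conclusions

Under a known band condition, a fee on raising the stake carries betting inference over to bounded time series. The resulting supermartingale adapts to the long-run variance, needs no blocks and handles classes of rules. Its growth rate is optimal against i.i.d. alternatives.

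Three limitations remain. All our bounds need a known upper bound on the dependence. The lower bounds concern the band condition, and we do not claim the same constants for smaller classes such as (H1). Finally, the explicit rate (8) is proved only for i.i.d. alternatives; for dependent ones, the strategy of Theorem 4(i) has history-dependent walls and no closed form.

## Appendix A: Proofs of the Main Results and Technical Lemmas

### A.1 Technical Lemmas

We write $[x]_a^b$ for the projection of $x$ onto $[a,b]$, and $\Pi_t=\mathbb E[\,\cdot\mid\mathcal A_t]-\mathbb E[\,\cdot\mid\mathcal A_{t-1}]$.

**Lemma A.1.** *Consider reservoirs with the same inflow and arbitrary initial contents.*

*(i) $\sum_{i\le t}(X_i-\nu)=R_t-R_0+U_t-D_t$. Also $u_t\le(X_t-\nu)^+$ and $d_t\le(X_t-\nu)^-$. If $u_t>0$ then $R_t=c$, and if $d_t>0$ then $R_t=0$.*

*(ii) For equal capacities, $\nu\le\nu'$ and $R_0\ge R_0'$, we have $u_t\ge u_t'$, $d_t\le d_t'$ and*
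$$(U_t-U_t')+(D_t'-D_t)\le R_0-R_0'+t(\nu'-\nu).$$

*(iii) For equal rates, $R_0=R'_0=0$ and capacities $c\le c'$, both $|u_t-u_t'|$ and $|d_t-d_t'|$ are at most $c'-c$.*

**Lemma A.2.** *Assume (H2). Let $n\ge1$, $\eta\in(0,1)$ and $w=A(n/\eta)^\rho$. There are adapted processes with $|\tilde\xi_t|\le14w$ and $G_t\in[0,10w]$ such that $m_t'=\tilde\xi_t+G_t-G_{t-1}$ is a martingale difference sequence and*
$$\mathbb P(\tilde\xi_t=\xi_t\text{ for all }t\le n)\ge1-\eta .$$

**Lemma A.3.** *In the setting of Theorem 3(ii), $m_t=\sum_{j\ge0}\Pi_t\xi_{t+j}$ converges in $L^2$, and $\mathbb Em_1^2=\sigma^2$. Under (H2), the sequence constructed in Lemma A.2 satisfies $\sup_t\|m_t'-m_t\|_2\le Cn^{-\epsilon}$, where $C,\epsilon>0$ do not depend on $n$ or $\eta$.*

For the last lemma, let $0<\mu<1$ and $0<\eta<1$. Let $p(dx\mid h)$ be a Borel kernel from finite histories $h$ to $[0,1]$ with $p(\{0\}\mid h)\ge\eta$. Write $hx$ for $h$ followed by $x$. For a Borel function $g(h,z)\in[0,B]$, $z>0$, define
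$$\Psi g(h,z)=\Big(\int\frac{p(dx\mid h)}{z+x-\mu+g(hx,z+x-\mu)}\Big)^{-1}-z,\qquad z>\mu .$$

**Lemma A.4.** *There is a Borel function $g$ such that, with $\psi=\Psi g$,*
$$g=0\ \text{ for }z\le\mu,\qquad g=[\psi]_0^B\ \text{ for }z>\mu .$$
*Both $g$ and $\psi$ are continuous and nondecreasing in $z$, and $\psi<0$ for $\mu<z\le\mu+\eta\mu$. Their limits at infinity satisfy*
$$\psi(h,\infty)=\int\big(x-\mu+g(hx,\infty)\big)\,p(dx\mid h). \tag{A.1}$$

**Proof of Lemma A.1.** Part (i) follows from the recursion, which also reads $R_t=[R_{t-1}+X_t-\nu]_0^c$. In (ii), induction gives $R_t\ge R_t'$, and hence the first two claims. Subtracting the two identities in (i) gives the third. In (iii), induction gives $0\le R_t'-R_t\le c'-c$, and the claim follows from the formulas for $u_t$ and $d_t$. ∎

**Proof of Lemma A.2.** By scaling, assume $A=1$. Put
$$s=(n/\eta)^{(q-1)/(q-1+aq)},\qquad r=\lceil s\rceil-1,\qquad T=s^{a/(q-1)}.$$
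Then $sT=w$, $ns^{-a}=\eta w$ and $r<s\le r+1\le2s$. Let $\xi_t'=[\xi_t]_{-T}^T$, so that $\|\xi_t-\xi_t'\|_1\le T^{1-q}=s^{-a}$. Define
$$\Gamma_t=\sum_{j=1}^r\mathbb E[\xi'_{t+j}\mid\mathcal A_t],\qquad e_t=\mathbb E[\xi'_{t+r}\mid\mathcal A_{t-1}],\qquad m'_t=\sum_{j=0}^r\Pi_t\xi'_{t+j}=\xi_t'+\Gamma_t-\Gamma_{t-1}-e_t .$$
Then $|\Gamma_t|\le w$, $|m_t'|\le4w$ and $\|e_t\|_1\le2s^{-a}$.

The sum $\sum_{i\le n}(|e_i|+|\xi_i-\xi_i'|)$ has mean at most $3\eta w$. It is therefore at most $3w$ with probability at least $1-\eta$. On that event, $M_t'=\sum_{i\le t}m_i'$ satisfies $|M_t'-S_t|\le5w$ for $t\le n$. Take $G_t=5w+[M_t'-S_t]_{-5w}^{5w}$ and $\tilde\xi_t=m_t'-G_t+G_{t-1}$. ∎

**Proof of Lemma A.3.** Under (H1), $\sum_j\|\Pi_0\xi_j\|_2<\infty$ is immediate. Under (H2), assume $A=1$ and put $a'=a(q-2)/(q-1)>1$. Stationarity, orthogonality and interpolation between $L^1$ and $L^q$ give, for $l\ge1$,
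$$\sum_{j\ge l}\|\Pi_0\xi_j\|_2^2\le\|\mathbb E[\xi_l\mid\mathcal A_0]\|_2^2\le l^{-a'}.$$
The Cauchy–Schwarz inequality on dyadic ranges yields $\sum_{j\ge l}\|\Pi_0\xi_j\|_2\le Cl^{(1-a')/2}$.

In both cases $\xi_t=\sum_{i\le t}\Pi_i\xi_t$ in $L^2$. Hence $\operatorname{Cov}(\xi_0,\xi_k)=\sum_{j\ge0}\mathbb E[\Pi_0\xi_j\,\Pi_0\xi_{j+k}]$ for $k\ge0$. These terms are absolutely summable in $(j,k)$, and summing over all lags gives $\sigma^2=\mathbb Em_0^2$.

Finally, in the notation of the preceding proof, orthogonality gives
$$\sum_{j=0}^r\|\Pi_0(\xi_j-\xi_j')\|_2\le\sqrt{r+1}\,\|\xi_0-\xi_0'\|_2\le\sqrt{2sT^{2-q}}=\sqrt2\,s^{(1-a')/2}.$$
Adding the tail $j>r$ gives $\|m_t'-m_t\|_2\le Cs^{(1-a')/2}$, and $s$ is at least a fixed positive power of $n$. ∎

**Proof of Lemma A.4.** Let $g_0=0$. Let $g_{n+1}=[\Psi g_n]_0^B$ for $z>\mu$, and $g_{n+1}=0$ otherwise. Since $\Psi$ preserves order, $g_n$ increases to a Borel function $g$. By dominated convergence, $g$ solves the fixed-point equation.

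**Step 1** (Monotonicity). For a positive bounded variable $W$, the function $s\mapsto1/\mathbb E[(W+s)^{-1}]$, $s>0$, has derivative
$$\mathbb E[(W+s)^{-2}]\big/\big(\mathbb E[(W+s)^{-1}]\big)^2\ge1 .$$
So $\Psi g_n$ is nondecreasing in $z$ whenever $g_n$ is. By induction and passage to the limit, $g$ and $\psi$ are nondecreasing.

**Step 2** (Small $z$). Let $\mu<z\le\mu+\eta\mu$. Then $g_n(h0,z-\mu)=0$, so the atom at $0$ contributes at least $\eta/(z-\mu)\ge1/\mu$ to the integral. Hence $\Psi g_n\le\mu-z<0$, and the same holds for $\psi$.

**Step 3** (Continuity). We claim that $f_n(h,z)=1/(z+g_n(h,z))$ is $(\eta\mu)^{-2}$-Lipschitz on $[\eta\mu,\infty)$. This is clear for $n=0$. By Step 2, $f_{n+1}=1/z$ for $z\le\mu+\eta\mu$. For $z\ge\mu+\eta\mu$, $f_{n+1}$ is the median of
$$\frac1{z+B},\qquad\frac1z,\qquad\int f_n(hx,z+x-\mu)\,p(dx\mid h).$$
All three have the claimed Lipschitz constant, since $z+x-\mu\ge\eta\mu$. The claim follows by induction and passes to the limit. Thus $g$ is continuous, and so is $\psi$ by dominated convergence.

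**Step 4** (Large $z$). With $W_z=x-\mu+g(hx,z+x-\mu)$,
$$\psi(h,z)=\int\frac{W_z}{z+W_z}\,dp\Big/\int\frac1{z+W_z}\,dp .$$
Since $W_z$ is bounded and converges as $z\to\infty$, this gives (A.1). ∎

### A.2 Proofs of the Results in Section 2

**Proof of Theorem 1.**

**Step 1** (Part (i)). Let $N_t=K_t+H_tG_t\ge K_t$. Then $N_0=1-H_0(B-G_0)\le1$, and
$$N_t-N_{t-1}=H_{t-1}(\xi_t+G_t-G_{t-1})+(H_t-H_{t-1})G_t-B(H_t-H_{t-1})^+ .$$
The last two terms have a nonpositive sum because $0\le G_t\le B$. By (3), $N$ is a supermartingale.

**Step 2** (Part (ii)). Put $y_+=y+c+B$, $H_0=1/(y+B)$ and $H_t=H_{t-1}(1+u_t/y_+)(1-d_t/y)$. These stakes are positive, since $d_t\le\mu<y$. We show by induction that the capital (4) equals $H_t(y+R_t)$, which is (5). This holds at $t=0$, and the step is immediate if $u_t=d_t=0$.

If $d_t>0$, no fee is paid, and $K_t=H_{t-1}(y-d_t)=H_ty$. If $u_t>0$, then
$$K_t=H_{t-1}\big(y+c+u_t-Bu_t/y_+\big)=H_t(y+c).$$

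**Step 3** (Part (iii)). Put $\lambda=\theta/(1-\kappa\theta)$. Then $y-\mu=1/\lambda$ and $y_++b-\mu=1/\theta$. We use $\log(1+x)\ge x/(1+x)$, $u_i\le b-\mu$ and $d_i\le\mu$ to obtain
$$\log\Big(1+\frac{u_i}{y_+}\Big)\ge\theta u_i,\quad\log\Big(1-\frac{d_i}y\Big)\ge-\lambda d_i,\quad\log\frac{y+R_t}y\ge\theta R_t,\quad\log\frac y{y+B}\ge-\lambda B .$$
Since $U_t+R_t=S_t+D_t$, we get $\log K_t^{y,c}\ge\theta(S_t-B)-(\lambda-\theta)(D_t+B)$. Finally, $\lambda-\theta=\kappa\theta^2/(1-\kappa\theta)$. ∎

**Proof of Theorem 2.** The statement is translation invariant, so we take the interval to be $[0,b]$.

**Step 1** (A linear bound). If $S_t>0$, then $\mu<\bar X_t$, and Lemma A.1(ii) gives $V_t\le\hat V_t$. Let $\lambda,x>0$. Apply Ville's inequality to (6) with $\theta=\lambda/(1+\kappa\lambda)$. With probability at least $1-e^{-x}$,
$$S_t\le B+\kappa x+\frac x\lambda+\frac{\lambda\hat V_t}2\qquad\text{for all }t, \tag{A.2}$$
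the case $S_t\le0$ being trivial.

**Step 2** (A grid). We use the stitching method of Howard et al. (2021). Let $l=\log(e/\alpha)$ and, for $j\in\mathbb Z$,
$$v_j=ve^{j/l},\qquad x_j=\log\frac{4(l+|j|)^2}{\alpha l},\qquad\lambda_j=\sqrt{2x_j/v_j}.$$
Then $\sum_je^{-x_j}\le\frac{\alpha l}4(l^{-2}+2/l)\le\alpha$. So (A.2) holds for all pairs $(\lambda_j,x_j)$ with probability at least $1-\alpha$. Given $t$, choose an integer $j$ nearest to $l\log(\hat V_t/v)$. Then
$$\frac{x_j}{\lambda_j}+\frac{\lambda_j\hat V_t}2=\sqrt{2x_j\hat V_t}\,\cosh\Big(\frac12\log\frac{\hat V_t}{v_j}\Big)\le\sqrt{2x_j\hat V_t}\,\cosh\frac1{4l}.$$

**Step 3** (Constants). Let $p=\log(3+|\log(\hat V_t/v)|)\ge\log3$. Since $1+|j|/l\le e^p$ and $\log4\le1.3p$,
$$x_j\le\log(1/\alpha)+\log l+3.3p,\qquad x_j/l\le2+3.3p\le5.2p .$$
Also $\cosh^2(1/(4l))\le1+1/(15l)$. Therefore $x_j\cosh^2(1/(4l))\le x_j+0.35p\le\Lambda_t$, which proves (7). ∎

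**Proof of Theorem 3.**

**Step 1** (Part (i)). Fix $k$ and let $n=2^k$. Under (H2), take $\tilde\xi$, $G$ and $m'$ from Lemma A.2 with $\eta=\alpha_k$. Under (H1), put
$$\tilde\xi=\xi,\qquad G_t=\frac B2+\sum_{r\ge1}\mathbb E[\xi_{t+r}\mid\mathcal A_t],\qquad m'_t=\xi_t+G_t-G_{t-1}=\sum_{j\ge0}\Pi_t\xi_{t+j}.$$
In both cases, $\mu+\tilde\xi$ satisfies the assumptions of Theorem 2 with $(B_k,b_k)$. It agrees with $X$ up to time $n$ outside an event of probability at most $\alpha_k$. So the bound fails for some $2^{k-1}\le t<2^k$ with probability at most $2\alpha_k$. Since $\sum_k2\alpha_k=\alpha$, this proves (i).

For (ii), the Borel–Cantelli lemma shows that, almost surely, this agreement holds for all large $k$. We may therefore work with $\tilde\xi$, its partial sums $\tilde S_t$ and its reservoir. We drop the index $k$.

**Step 2** (An identity). Let $W_t=c-R_t-G_t$, so that $|W_t|\le\kappa$ and $W_t-u_t+d_t=W_{t-1}-m_t'$. By Lemma A.1(i), $W_t=c-G_t$ when $d_t>0$, and $W_t=-G_t$ when $u_t>0$. Squaring and summing gives
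$$\sum_{i\le t}\big[d_i(2c-2G_i+d_i)+u_i(2G_i+u_i)\big]=W_0^2-W_t^2+\sum_{i\le t}m_i'^2-2\sum_{i\le t}W_{i-1}m_i' .$$
Since $u_i,d_i\le b$ and $U_t\le D_t+|\tilde S_t|$,
$$\Big|2cD_t-\sum_{i\le t}m_i'^2\Big|\le2(2B+b)D_t+2\kappa|\tilde S_t|+\kappa^2+2\Big|\sum_{i\le t}W_{i-1}m_i'\Big|. \tag{A.3}$$

**Step 3** (Error terms). By Lemma A.3, $\|m_i'\|_2$ is bounded uniformly in $i$ and $k$. Also $|\tilde S_t|\le|\sum_{i\le t}m_i'|+B$. Doob's inequality gives
$$\mathbb E\max_{t\le n}\Big(\kappa|\tilde S_t|+\Big|\sum_{i\le t}W_{i-1}m_i'\Big|\Big)^2=O(\kappa^2n).$$
Since $\sum_k\kappa_k^2/2^k<\infty$, the last three terms of (A.3) are almost surely $o(n)$, uniformly in $t\le n$.

Lemma A.3 also shows that the expectations of $n^{-1}\sum_{i\le n}(m_i'-m_i)^2$ are summable in $k$. These variables therefore tend to zero almost surely. The ergodic theorem and the Euclidean triangle inequality give $\sum_{i\le t}m_i'^2=t\sigma^2+o(n)$, uniformly in $t\le n$.

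**Step 4** (Conclusion). Since $B+b=o(c)$, (A.3) yields $2cD_t=t\sigma^2+o(n)$. By Lemma A.1(ii), $\kappa|D_t(\bar X_t)-D_t(\mu)|\le\kappa|\tilde S_t|=o(n)$. Since $\kappa/c\to1$, $\kappa B=o(n)$ and $t\ge n/2$, we obtain $\hat V_t/t\to\sigma^2$.

If $\sigma^2>0$, then $\log(\hat V_t/2^k)$ stays bounded. Hence $\Lambda_t\sim\log k\sim\log\log t$. The remaining terms satisfy $\kappa\Lambda_t+B=o(\sqrt t)$. ∎

**Proof of Corollary 1.** The process $(X_{p+i})_{i\ge1}$ satisfies the same hypothesis for the filtration $(\mathcal A_{p+i})_{i\ge0}$. The number $\lambda$ is positive, bounded and $\mathcal A_p$-measurable. The proofs of Theorem 1 and of (A.2) are unchanged for such a $\lambda$. Combined with Step 1 of the preceding proof, they bound the failure probability by $e^{-x}+\alpha_k=\alpha$.

By Theorem 3(ii) and stationarity, $\hat V_p/p$ and $\hat V'/t$ tend to $\sigma^2$ in probability. Since $x\to\log(1/\alpha)$, $t/n\to1$ and $\kappa_k=o(\sqrt t)$, the limit follows. ∎

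**Proof of Theorem 4.** Replace each conditional law of $P$ by its mixture with the point mass at $0$, with weight $\eta$ on the point mass. Call the resulting kernel $p$ and the resulting law $P^\eta$. On $[0,1]^t$ we have $P^\eta\ge(1-\eta)^tP$. Take $g$ and $\psi$ from Lemma A.4.

**Step 1** (Walls). With $\inf\emptyset=\infty$, put
$$y(h)=\inf\{z:\psi(h,z)\ge0\},\qquad y'(h)=\inf\{z:\psi(h,z)\ge B\}.$$
These functions are Borel and satisfy $\mu+\eta\mu\le y\le y'\le\infty$. Lemma A.4 gives the following facts for $z\in(0,\infty]$.

- If $z\le y$, then $g=0$. If $y'<\infty$ and $z\ge y'$, then $g=B$.
- If $z\in[y,y']$, then $\psi\le g$, with equality unless $y=\infty$.

In particular, projecting $z$ onto $[y,y']$ does not change $g(h,z)$.

**Step 2** (The strategy). Let $h_t=(X_1,\dots,X_t)$. The capital before the stake is changed is $K_0^-=1$ and $K_t^-=K_{t-1}+H_{t-1}\xi_t$. Put $z_t=K_t^-/H_{t-1}$, with $z_t=\infty$ if $H_{t-1}=0$. With the walls evaluated at $h_t$, set
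$$H_t=\begin{cases}K_t^-/y,&z_t<y,\\ H_{t-1},&y\le z_t\le y',\\ (K_t^-+BH_{t-1})/(y'+B),&z_t>y'.\end{cases}$$
The stake falls in the first case and rises in the third. After the fee is paid, $Y_t=K_t/H_t$ is the projection of $z_t$ onto $[y,y']$. Since $Y_t\ge\mu+\eta\mu$, the capital stays positive and $H_t\le K_t/\mu$. So this is a strategy.

Let $G_t=g(h_t,z_t)=g(h_t,Y_t)$ and $N_t=K_t+H_tG_t$. The stake falls only when $G_t=0$, and it rises only when $G_t=B$. Hence $N_t=K_t^-+H_{t-1}G_t$, which gives
$$N_0=1,\qquad N_t-N_{t-1}=H_{t-1}(\xi_t+G_t-G_{t-1}),\qquad K_t\le N_t\le(1+B/\mu)K_t. \tag{A.4}$$

**Step 3** (A least favourable law). Define
$$q(dx\mid h_{t-1})=\frac{N_{t-1}}{N_t}\,p(dx\mid h_{t-1}).$$
Suppose first that $H_{t-1}>0$, and write $Y=Y_{t-1}$. Then
$$\frac{N_{t-1}}{N_t}=\frac{Y+g(h_{t-1},Y)}{Y+\xi_t+g(h_t,Y+\xi_t)} .$$
The total mass of $q$ is $(Y+g(h_{t-1},Y))/(Y+\psi(h_{t-1},Y))$, which equals one by Step 1. Moreover $\int N_t\,dq=N_{t-1}$. By (A.4), condition (3) holds with equality under $q$.

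If $H_{t-1}=0$, then $q=p$. By (A.1), the left side of (3) is $\psi(h_{t-1},\infty)-g(h_{t-1},\infty)\le0$.

The kernels $q$ thus define a law $Q\in\mathcal N(\mu,B)$, with density $1/N_t$ relative to $P^\eta$ on $[0,1]^t$. Therefore
$$(1-\eta)^t\,\mathbb E_P[E_t/N_t]\le\mathbb E_{P^\eta}[E_t/N_t]=\mathbb E_QE_t\le1 .$$
With (A.4), this proves (i).

**Step 4** (Existence of $J$). Let $P$ be i.i.d. The logarithms of the factors in (5) are Lipschitz in $u_i$ and $d_i$, with constant $1/(y-\mu)$. By Lemma A.1(ii), changing the initial content changes the logarithm of the product by at most $c/(y-\mu)$, for every $t$.

This logarithm is therefore subadditive in time up to a constant. By Kingman's theorem, $t^{-1}\log K_t^{y,c}$ converges almost surely and in $L^1$ to a constant $J(y,c)$. Continuity follows from (5) and Lemma A.1(iii).

**Step 5** (Constant walls). Take $\eta$ so small that $(1-\eta)\mu_P>\mu$. The iteration in Lemma A.4 does not depend on $h$, so the walls are constant. By (A.1), $\psi(\infty)>g(\infty)=[\psi(\infty)]_0^B$. This forces $\psi(\infty)>B$, so $y'<\infty$.

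Put $c=y'-y$. Then $Y_t-y$ is the content of a reservoir with capacity $c$. The rule of Step 2 multiplies the stake by exactly the factors in (5).

**Step 6** (A stationary null). Draw $X_t$ from
$$\frac{Y_{t-1}+g(Y_{t-1})}{Y_{t-1}+x-\mu+g(Y_{t-1}+x-\mu)}\,p(dx),$$
and let $Y_t=[Y_{t-1}+\xi_t]_y^{y'}$. Since $g$ is continuous, $(Y_t)$ is a Feller chain on a compact interval. It therefore has an ergodic invariant law, from which we draw $Y_0$.

The resulting law $Q$ of $(X_t)$ is stationary and ergodic. By Step 3, (3) holds with equality for $G_t=g(Y_t)$. Taking expectations gives $\mathbb E_QX_t=\mu$. Thus $Q\in\mathcal N_0(\mu,B)$.

Given $Y_0$, the density of the first $t$ observations relative to $P^\eta$ is
$$\frac{Y_0+g(Y_0)}{Y_t+g(Y_t)}\prod_{i\le t}\Big(1+\frac{u_i}{y+c+B}\Big)^{-1}\Big(1-\frac{d_i}y\Big)^{-1},$$
where the reservoir starts from $Y_0-y$. By Step 4, this is at least $1/(CK_t^{y,c})$, with $C$ independent of $t$ and $Y_0$. Averaging over $Y_0$ yields $\mathbb E_P[E_t/K_t^{y,c}]\le C(1-\eta)^{-t}$.

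By Markov's inequality and the Borel–Cantelli lemma, almost surely $E_t\le t^2(1-\eta)^{-t}K_t^{y,c}$ for all large $t$. Hence $\limsup_t t^{-1}\log E_t\le I_B(\mu)-\log(1-\eta)$. Letting $\eta\downarrow0$ along a sequence proves (ii). ∎

**Proof of Theorem 5.** In Steps 1–3, all constants are independent of $B$.

**Step 1** (A comparison function). Put $\beta=2\delta/\sigma^2$, $T=\tanh\zeta$ and
$$y=\frac2{\beta(1+T)},\qquad y_+=\frac2{\beta(1-T)},\qquad c=\frac{4\zeta}\beta,\qquad\Theta=\frac\beta4(1-T^2).$$
The equation for $\zeta$ says that $y_+=y+c+B$. Also $e^{-\beta c}=(y/y_+)^2$, $1/\beta\le y\le2/\beta$, and $\delta\Theta$ is the main term of (8). The concave polynomial $\chi(s)=s-s^2/\beta-\Theta$ has roots $1/y_+$ and $1/y$. Define
$$f(z)=\begin{cases}1/z,&0<z\le y,\\ \Theta+e^{-\beta(z-y)}/(\beta y^2),&y\le z\le y+c,\\ 1/(z+B),&z\ge y+c.\end{cases}$$
These identities show that $f$ is continuously differentiable. On the three pieces, $f+f'/\beta-\Theta$ equals $\chi(1/z)$, $0$ and $\chi(1/(z+B))$, respectively. Hence
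$$f+f'/\beta\le\Theta,\quad\text{with equality on }[y,y+c]. \tag{A.5}$$

On $[y,y+c]$, the function $e^{\beta z}(1/z-f)$ starts at zero and has derivative $\beta e^{\beta z}\chi(1/z)\ge0$. The function $e^{\beta z}(f-1/(z+B))$ ends at zero and has derivative $-\beta e^{\beta z}\chi(1/(z+B))\le0$. Therefore
$$\frac1{z+B}\le f(z)\le\frac1z,\qquad z>0. \tag{A.6}$$

**Step 2** (One-step drift). Let $F'=f$ and $\Delta(z)=\mathbb EF(z+\xi_1)-F(z)$ for $z>\mu$. Take $\delta$ so small that $y\ge8$. On $[y/8,\infty)$, $f'$ is $O(\delta^2)$ and has Lipschitz constant $O(\delta^3)$. Since $\mathbb E\xi_1=\delta$ and $\mathbb E\xi_1^2=\sigma^2+\delta^2$, Taylor's formula gives
$$\Delta(z)=\delta\big(f(z)+f'(z)/\beta\big)+O(\delta^3),\qquad z\ge y/4 .$$

At $z=y/4$ we have $\beta z\le1/2$, so $f+f'/\beta\le-2\beta$. Thus $\Delta(y/4)<0$ for small $\delta$. For $\mu<z\le y/4$, we have $\Delta(z)=\mathbb E\log(1+\xi_1/z)$. This expression is concave in $1/z$ and vanishes at $1/z=0$, so it is negative on this whole range. With (A.5),
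$$\Delta(z)\le\delta\Theta+C\delta^3\quad(z>\mu),\qquad\Delta(z)\ge\delta\Theta-C\delta^3\quad(y\le z\le y+c). \tag{A.7}$$

**Step 3** (Verification). Consider the bet (5) with any parameters $(y_1,c_1)$, and its stakes $H_t$. Put $Y_t=y_1+R_t$ and $z_t=Y_{t-1}+\xi_t$. At an overflow, $z_t>Y_t$ and $H_t/H_{t-1}=(z_t+B)/(Y_t+B)$. At a shortage, $z_t<Y_t$ and $H_t/H_{t-1}=z_t/Y_t$. Otherwise, $z_t=Y_t$ and $H_t=H_{t-1}$. In all cases, (A.6) gives
$$\log(H_t/H_{t-1})\le F(z_t)-F(Y_t),$$
with equality if $(y_1,c_1)=(y,c)$. Summing and taking expectations,
$$\mathbb E\log(H_t/H_0)\le\sum_{i<t}\mathbb E\Delta(Y_i)+F(Y_0)-\mathbb EF(Y_t),$$
again with equality for $(y,c)$. Divide by $t$, let $t\to\infty$ and apply (A.7). We get $J(y_1,c_1)\le\delta\Theta+C\delta^3$ and $J(y,c)\ge\delta\Theta-C\delta^3$. This proves (8).

**Step 4** (Fixed $B$). We have $\sinh\zeta\cosh\zeta-\zeta=\frac23\zeta^3+O(\zeta^5)$ and $\cosh^{-2}\zeta=1-\zeta^2+O(\zeta^4)$. Substituting in (8) gives (9). ∎

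**Proof of Corollary 2.** Condition $\mathrm C(\mu,B)$ implies $\mathrm C(\nu,B)$ for $\nu>\mu$. Theorem 1, Ville's inequality and a union bound over the triples give the coverage of $\underline\mu^*$.

By (9),
$$\sqrt{2\sigma^2I_B(\mu_P-\delta)}=\delta-\tfrac12\big(3B/(4\sigma^2)\big)^{2/3}\delta^{5/3}+O(\delta^2).$$
Hence, for $C$ large and then $r$ small,
$$I_B(\mu_P-\delta)<r\ \text{ at }\delta=\delta_*(r)-Cr,\qquad I_B(\mu_P-\delta)>r\ \text{ for }\ \tfrac12Cr\le\delta-\delta_*(r)\le Cr .$$

For (i), let $\mu=\mu_P-\delta_*(r)+Cr$. Then $e^{nr}\mathbf 1\{\underline\mu_n>\mu\}$ is an e-variable for $\mathcal N_0(\mu,B)$. By Theorem 4(ii), almost surely it vanishes for all large $n$.

For (ii), choose a rational $\nu=\mu_P-\delta$ with $\delta$ in the second range. By continuity of $J$, there are rational $y$ and $c$ for which $K_n^{y,c}(\nu)$ grows at a rate larger than $r$. So almost surely $\underline\mu_n^*\ge\nu$ for all large $n$. Both claims now follow from $\bar X_n\to\mu_P$. ∎

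### A.3 Proof of the Result in Section 3

**Proof of Theorem 6.** Put $\theta=\lambda/(1+\kappa\lambda)$ and $S_t(f)=t(\mathcal R(f)-\hat{\mathcal R}_t(f))$. Let $K_t(f)$ be the capital in (6) for the process $1-\ell_t(f)$. Then
$$\exp\big\{\theta\big(S_t(f)-B-\lambda\hat V_t(f)/2\big)\big\}\le1+K_t(f).$$
Indeed, the left side is at most one if $S_t(f)\le0$. Otherwise $\hat V_t(f)\ge V_t(f)$, and (6) applies.

By Theorem 1 and Tonelli's theorem, $\bar K_t=\int K_t\,d\pi$ has expectation at most one at every bounded stopping time. Stopping at its first passage above $1/\alpha$ shows that $\sup_t\bar K_t\le1/\alpha$ with probability at least $1-\alpha$. On this event, the Donsker–Varadhan inequality $\int\varphi\,d\varrho\le\mathrm{KL}(\varrho\|\pi)+\log\int e^\varphi d\pi$ gives
$$\theta\int\big(S_t-B-\lambda\hat V_t/2\big)\,d\varrho\le\mathrm{KL}(\varrho\|\pi)+\log(1+1/\alpha)$$
for all $t$ and $\varrho$. Dividing by $\theta t$ and using $1/\theta=1/\lambda+\kappa$ completes the proof. ∎
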